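# Tight Policy Error Bounds for Soft Q-Learning: Self-Excited Oscillation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft Q-learning replaces the maximum in Q-learning by the log-sum-exp (LSE) operator or the Boltzmann operator. At inverse temperature $\beta$, both lie within $\varepsilon=\ln|\mathcal A|/\beta$ of the maximum. Nevertheless, the Boltzmann error bound of Jeong and Lee carries extra factors of the horizon $H=1/(1-\gamma)$ and the sampling ratio $\kappa=d_{\max}/d_{\min}$. This paper determines how much of this gap is real for small step sizes. For the Q-function, the worst-case error is $\Theta(\varepsilon H)$ with either operator. For the greedy policy, it is $\Theta(\varepsilon H)$ with the LSE operator and $\Theta(\min\{H,\ \varepsilon H^2,\ \varepsilon\kappa H^{3/2}\})$ with the Boltzmann operator. The lower bound comes from a Markov decision process on which the Boltzmann operator sustains a traveling wave. It holds from every initialization and survives iterate averaging.

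## I. INTRODUCTION

Q-learning [2] is often run with a smooth approximation of the maximum, usually the LSE operator [3] or the Boltzmann operator [4]–[6]. Jeong and Lee [1] analyzed both versions with a constant step size $\alpha$ and independent samples. Their bounds on $\mathbb E\|Q_k-Q^*\|_\infty$ contain a term that remains when $k\to\infty$ and then $\alpha\to0$. In [1, Theorems 4.2 and 5.2], this *error floor* is

$$\frac{\varepsilon H}{d_{\min}}\quad\text{(LSE)},\qquad \frac{4\varepsilon\kappa H^2\,|\mathcal S\times\mathcal A|^{1/2}}{d_{\min}}\quad\text{(Boltzmann)}.$$

This raises the question of whether the Boltzmann operator really suffers more from a long horizon and from uneven sampling. We show that it does when the learned policy is evaluated, although its Q-function is just as accurate. The Boltzmann iterates stay within $O(\varepsilon H)$ of $Q^*$, but they can keep moving. A costly action whose estimate lags behind this motion then looks better than the optimal action. We find the largest possible speed of the motion and construct an example that attains it up to a constant.

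*Related works.* Pan et al. [6] proved a value error of at most $\varepsilon H$ for Boltzmann value iteration, and Song et al. [5] gave related bounds. For asynchronous Boltzmann Q-learning with diminishing steps, Lee and Na [7] proved convergence to a ball of radius $\gamma\varepsilon\kappa H$ around $Q^*$. Asadi and Littman [4] exhibited multiple Boltzmann fixed points and observed unstable learning numerically.

The standard conversion from values to policies [8], [9] costs a factor $H$, so these value bounds give a policy error of $O(\varepsilon H^2)$ at best. That order is tight for approximate value iteration with adversarial errors, as shown by Scherrer and Lesner [10] on a chain with costly self-loops. We borrow their self-loops. In our setting, however, the updates are damped and the errors must be produced by the operator itself. For the LSE fixed point, the policy error $O(\varepsilon H)$ is known from the theory of regularized problems [11].

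Our upper bound adapts the recursive estimates for Krasnosel'skii–Mann iterations of Cominetti et al. [12] and Bravo et al. [13], which are the source of the square-root gain. We add discounting and unequal update rates, and solve the resulting recursion exactly. Our lower bound uses quadratic cones in the manner of Smith [14], and the principle that noise drives stochastic approximation away from unstable equilibria [15], [16]. We prove the versions that we need.

*Contribution.* We determine the following worst-case floors up to universal constants (Theorem 6.2).

| | Q-function error | Policy error |
|---|---|---|
| LSE | $\varepsilon H$ | $\varepsilon H$ |
| Boltzmann | $\varepsilon H$ | $\min\{H,\ \varepsilon H^2,\ \varepsilon\kappa H^{3/2}\}$ |

The three entries $\varepsilon H$ are what [6] and [11] lead one to expect, and they show which factors in [1] can be removed. The fourth entry is the main result. Its horizon exponent is $3/2$ under uniform sampling and reaches $2$ at $\kappa=\sqrt H$. To our knowledge, no lower bound beyond order $\varepsilon H$ and no upper bound below order $\varepsilon H^2$ was known for this algorithm, apart from the trivial bound $2H$.

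## II. PRELIMINARIES

### A. Markov Decision Problem

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, rewards $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. Let $P\in\mathbb R^{|\mathcal S|A\times|\mathcal S|}$ be the transition matrix and $R$ the vector of mean rewards. Write

$$(MQ)(s)=\max_aQ(s,a),\qquad TQ=R+\gamma PMQ.$$

Then $Q^*=TQ^*$ and $V^*=MQ^*$. The error of a stationary policy $\pi$ is $L(\pi)=\|V^*-V^\pi\|_\infty$. Vector inequalities are entrywise, and a scalar added to a vector is added to every entry.

### B. Soft Q-learning

For $\beta>0$, let $h$ be one of the operators

$$h_{\rm LSE}(v)=\frac1\beta\ln\sum_ae^{\beta v_a},\qquad h_{\rm Boltz}(v)=\frac{\sum_av_ae^{\beta v_a}}{\sum_ae^{\beta v_a}}.$$

We write $h(Q)$ for the vector with entries $h(Q(s,\cdot))$. Both operators are smooth and commute with the addition of a constant, and $h_{\rm LSE}$ is non-expansive in $\|\cdot\|_\infty$. With $\varepsilon=\ln A/\beta$, [1, Propositions 4.1 and 5.1] give

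$$MQ-\varepsilon\le h_{\rm Boltz}(Q)\le MQ\le h_{\rm LSE}(Q)\le MQ+\varepsilon.\tag{1}$$

At step $k$, the algorithm draws $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot|s_k,a_k)$ independently of the past. It changes a single entry:

$$Q_{k+1}(s_k,a_k)=(1-\alpha)Q_k(s_k,a_k)+\alpha\{r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))\}.$$

We call the expression in braces the *target*. Let $\pi_k$ be any greedy policy for $Q_k$.

### C. Assumptions and Definitions

**Assumption 2.1.** The step size $\alpha\in(0,1)$ is constant, $|r|\le1$, and $\|Q_0\|_\infty\le1$. The smallest and largest entries of $d$ satisfy $0<d_{\min}\le d_{\max}\le\kappa d_{\min}$.

This is the setting of [1], whose analysis allows any positive sampling distribution $d$.

**Definition 2.1.** Let $H=1/(1-\gamma)$, $\rho=1-\alpha d_{\min}/H$, $B=H(1+\varepsilon)$, and

$$\Delta_k=2B\rho^k+4B\kappa H\sqrt{\alpha\ln(2|\mathcal S|A)}.$$

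By (1) and induction, all iterates and targets are bounded by $B$ in absolute value.

**Definition 2.2.** For fixed $(\gamma,A,\beta,\kappa)$, the worst-case floors of an operator $h$ are

$$\mathcal V_h=\sup\,\limsup_{\alpha\to0}\,\limsup_{k\to\infty}\mathbb E\|Q_k-Q^*\|_\infty,\qquad \mathcal P_h=\sup\,\limsup_{\alpha\to0}\,\limsup_{k\to\infty}\mathbb E\,L(\pi_k).$$

The suprema range over all finite MDPs, $d$ and $Q_0$ that satisfy Assumption 2.1.

**Definition 2.3.** Fix the MDP, $d$ and $\beta$. An event indexed by $k$ holds *in the long run* if its probability tends to one as $\alpha\to0$, uniformly over $Q_0$ and over $k\ge\alpha^{-3}$.

## III. SYSTEM MODELS FOR SOFT Q-LEARNING

In vector form, the algorithm is

$$Q_{k+1}=Q_k+\alpha D\{R+\gamma Ph(Q_k)-Q_k\}+\alpha w_k,\tag{2}$$

where $D=\operatorname{diag}(d)$ and $w_k$ is a bounded martingale difference. We use a comparison system for upper bounds and a mean system for lower bounds. The three lemmas of this section are proved in the Appendix.

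### A. Comparison System

Let $M':\mathbb R^{|\mathcal S|A}\to\mathbb R^{|\mathcal S|}$ be non-expansive in $\|\cdot\|_\infty$. Consider

$$Y_{k+1}=Y_k+\alpha D\{R+\gamma P(M'Y_k+e_k)-Y_k\},\qquad e_k=h(Q_k)-M'Q_k.\tag{3}$$

The sampling noise enters this system only through the input $e_k$.

**Lemma 3.1.** If $\|Y_0\|_\infty\le B$, then $\mathbb E\|Q_k-Y_k\|_\infty\le\Delta_k$ for all $k\ge0$.

The next lemma is a one-sided form of the residual bound in [9].

**Lemma 3.2.** Suppose that $Y\ge Q^*-b_1$ and $Y-TY\le b_2$ for scalars $b_1,b_2$. If $\pi$ is greedy for $Q$, then

$$L(\pi)\le b_1+Hb_2+2H\|Q-Y\|_\infty.$$

### B. Mean System

If each step is given the duration $\alpha d_{\max}$, the mean system of (2) is

$$\dot Q=d_{\max}^{-1}D\{R+\gamma Ph(Q)-Q\}.\tag{4}$$

A bounded solution of (4) on $(-\infty,0]$ is called *ancient*. The following form of the ODE method [17] connects such solutions to the algorithm.

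**Lemma 3.3.** Let $\mathcal C$ be closed and $\mathcal O$ open. Suppose that every ancient solution contained in $\mathcal C$ has $Q(0)\in\mathcal O$. Suppose also that, in the long run, $Q_i\in\mathcal C$ for all $i\in[k-\alpha^{-3/2},k]$. Then $Q_k\in\mathcal O$ in the long run.

We repeatedly use variation of constants. If $v$ and $f$ are bounded on $(-\infty,0]$ and $\omega>0$, then

$$\dot v+\omega v\ge f\quad\Longrightarrow\quad v(t)\ge\int_0^\infty e^{-\omega\tau}f(t-\tau)\,d\tau,\tag{5}$$

and likewise with $\le$ or $=$.

Multiplying the rewards and iterates by $\beta$ gives the same algorithm at inverse temperature one. We describe our examples in these *normalized units*. Rewards may then lie in $[-\beta,\beta]$, and $\varepsilon$ in (1) becomes $\ell:=\ln A$.

## IV. FINITE-TIME ANALYSIS OF LSE SOFT Q-LEARNING

This section treats the LSE operator. The same arguments settle the Q-function error of the Boltzmann operator.

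**Theorem 4.1.** For both operators and all $k\ge0$,

$$\mathbb E\|Q_k-Q^*\|_\infty\le\gamma\varepsilon H+\Delta_k.$$

For the LSE operator, also $\mathbb E\,L(\pi_k)\le\gamma\varepsilon H+2H\Delta_k$.

*Proof.* Take $M'=M$ and $Y_0=Q^*$ in (3). The update is nondecreasing in $Y_k$ and $e_k$, and $\gamma(\gamma\varepsilon H+\varepsilon)=\gamma\varepsilon H$. Hence (1) and induction give

$$0\le Y_k-Q^*\le\gamma\varepsilon H\ \ \text{(LSE)},\qquad-\gamma\varepsilon H\le Y_k-Q^*\le0\ \ \text{(Boltzmann)}.\tag{6}$$

Lemma 3.1 yields the first claim.

For the second claim, take $M'=h_{\rm LSE}$, so that $e_k=0$. Start (3) at the fixed point $Y$ of the contraction $Q\mapsto R+\gamma Ph_{\rm LSE}(Q)$. Then $Y_k=Y$ for all $k$. By (1), $TY\le Y\le TY+\gamma\varepsilon$, so $Q^*\le Y\le Q^*+\gamma\varepsilon H$. Apply Lemmas 3.1 and 3.2 with $b_1=0$ and $b_2=\gamma\varepsilon$. ∎

The term $\Delta_k$ vanishes when $k\to\infty$ and then $\alpha\to0$. The remaining term depends on neither $d$ nor $|\mathcal S|$, and its order cannot be improved.

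**Proposition 4.1.** If $\beta\ge\ln A$, then $\mathcal V_h\ge\gamma\varepsilon H/4$ and $\mathcal P_h\ge\gamma\varepsilon H/4$ for both operators.

*Proof.* Use normalized units, uniform $d$, and states $0,1,2$. States $1$ and $2$ are absorbing, with reward vectors

$$r_1=(-\ell/4,\dots,-\ell/4),\qquad r_2=(0,-\ell,\dots,-\ell).$$

At state $0$ all rewards are zero. Action $1$ leads to state $2$, and the other actions lead to state $1$.

Consider an ancient solution and $s\in\{1,2\}$. By (5), all entries of $Q(s,\cdot)-r_s$ agree. Their common value solves $\dot v=\gamma(v+h(r_s))-v$, so it equals $\gamma Hh(r_s)$. Therefore

$$h(Q(s,\cdot))=Hh(r_s),\qquad Q(s,\cdot)-Q^*(s,\cdot)=\gamma H\{h(r_s)-\max r_s\}.$$

For the LSE operator, $h(r_1)=3\ell/4>\ln(2-1/A)=h(r_2)$. For the Boltzmann operator, $h(r_1)=-\ell/4$ and $h(r_2)=-\ell\frac{A-1}{2A-1}\le-\ell/3$.

In both cases, $\|Q-Q^*\|_\infty>\gamma\ell H/4$ and $Q(0,2)>Q(0,1)$. By Lemma 3.3 with $\mathcal C$ the whole space, these inequalities hold for $Q_k$ in the long run. The second one gives $L(\pi_k)\ge\gamma\ell H/4$. Divide by $\beta$. ∎

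## V. FINITE-TIME ANALYSIS OF BOLTZMANN SOFT Q-LEARNING

From now on, $h=h_{\rm Boltz}$. Every equilibrium of (4) satisfies $TQ-\gamma\varepsilon\le Q\le TQ$. By Lemma 3.2, its greedy policy has error at most $\gamma\varepsilon H$. Any larger floor must therefore come from motion, so we bound the speed of the comparison system.

**Proposition 5.1.** Take $M'=M$ and $Y_0=Q^*$ in (3), and let $\eta=\alpha d_{\max}$. For every input sequence with $-\varepsilon\le e_k\le0$,

$$\|Y_{k+1}-Y_k\|_\infty\le\gamma\varepsilon\eta\sqrt{\frac H{1-\eta}}.$$

*Proof.* Set $Y_k=Q^*$ and $e_k=0$ for $k<0$. The recursion then holds for all integers $k$, and $Y$ is bounded by (6). Let $v_k=MY_k+e_k$. For a state-action pair $i$ with transition row $P_i$, unrolling gives

$$Y_k(i)=R(i)+\gamma\,\mathbb E[P_iv_{k-G_i}].$$

Here $G_i$ is geometric on $\{1,2,\dots\}$ with parameter $\alpha d_i$, and the input sequence is held fixed.

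Thinning a Bernoulli$(\eta)$ sequence shows that $G_i$ has the law of $G+J_i$, where $G$ is geometric with parameter $\eta$ and $J_i\ge0$ is independent of $G$.

Let $\omega(n)=\sup_k\|Y_k-Y_{k-n}\|_\infty$. Represent $Y_k(i)$ using $G+J_i$ and $Y_{k-n}(i)$ using $G'+J_i$. Here $G'=G-n$ if $G>n$, and otherwise $G'$ is a fresh copy of $G$. By memorylessness, $G'$ has the correct law. The two time indices agree if $G>n$, and otherwise they differ by $n-G+G'$. Since $\|v_k-v_{k'}\|_\infty\le\omega(|k-k'|)+\varepsilon$, we obtain

$$\omega(n)\le(\mathcal K\omega)(n):=\gamma\,\mathbb E\big[\{\omega(n-G+G')+\varepsilon\}\mathbf 1_{G\le n}\big].$$

The map $\mathcal K$ is a monotone $\gamma$-contraction on bounded sequences, so $\omega$ is at most its fixed point.

To find that fixed point, put $b=1-\eta$. By the intermediate value theorem, some $\sigma\in(b,1)$ satisfies

$$b(1-\sigma)^2=(1-\gamma)\eta^2\sigma,\qquad\text{equivalently}\qquad(\sigma-b)(1-b\sigma)=\gamma\eta^2\sigma.$$

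Summing geometric series gives

$$\mathbb E[\sigma^{n-G+G'}\mathbf 1_{G\le n}]=\frac{\eta(\sigma^n-b^n)}{\sigma-b}\cdot\frac{\eta\sigma}{1-b\sigma}=\frac{\sigma^n-b^n}{\gamma}.$$

Thus $\Omega(n)=\gamma\varepsilon H(1-\sigma^n)$ satisfies

$$(\mathcal K\Omega)(n)=\gamma\varepsilon H(1-b^n)-\gamma\varepsilon H(\sigma^n-b^n)=\Omega(n).$$

Finally, $\omega(1)\le\gamma\varepsilon H(1-\sigma)$ and $1-\sigma\le\eta/\sqrt{Hb}$. ∎

**Theorem 5.1.** For Boltzmann soft Q-learning and all $k\ge0$,

$$\mathbb E\,L(\pi_k)\le\gamma\varepsilon H+\gamma\varepsilon\min\left\{H^2,\ \frac{\kappa H^{3/2}}{\sqrt{1-\alpha d_{\max}}}\right\}+2H\Delta_k.$$

*Proof.* By (3), $e_k\le0$ and Proposition 5.1, every sample path satisfies

$$Y_k-TY_k=\gamma Pe_k+(\alpha D)^{-1}(Y_k-Y_{k+1})\le\gamma\varepsilon\kappa\sqrt{H/(1-\eta)}.$$

By (6), we also have $Y_k-TY_k\le\gamma\varepsilon H$ and $Y_k\ge Q^*-\gamma\varepsilon H$. Apply Lemmas 3.2 and 3.1. ∎

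The first term comes from the distance to $Q^*$, the second from motion, and the third from initialization and noise. The proof uses nothing about the operator except (1). The next section shows that, up to a constant, the Boltzmann operator is the worst operator with this property.

## VI. LOWER BOUND FOR BOLTZMANN SOFT Q-LEARNING

We build a ring on which the iterates form a wave with amplitude of order $\varepsilon H$ and frequency of order $H^{-1/2}$. Trap states then convert the wave into policy error.

Throughout, we use normalized units and assume $\beta\ge\ell+4$ and $H\ge H_0$, where $H_0$ is a sufficiently large universal constant.

### A. Construction of the MDP

Let $m=A-1$ and

$$g(v)=-h(0,-v,\dots,-v)=\frac{mv}{m+e^v}.$$

For $v\ge0$, this is the amount by which $h$ underestimates the maximum when the other actions trail by $v$. It decreases for large $v$, so making bad actions worse can raise the value of a state. We operate where this effect is strongest.

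Let $u$ be the positive root of $u\tanh\frac{u-\ln m}2=2$, and define

$$c=\frac{u-2}4,\qquad\psi(v)=g(u-v)-g(u+v).$$

**Lemma 6.1.** We have $\max\{\ell,2.39\}<u<\ell+3$, $\ g'(u)=-c$, and $c>\max\{0.0975,\ u/25\}$. The function $\psi$ is odd, and for $v\ge0$,

$$-v\le\psi(v)\le\min\{2cv,\ (u-v)^+\},\qquad|\psi(v)-2cv|\le uv^2.$$

The proof is in the Appendix. Choose

$$N=\lfloor\pi\sqrt H/10\rfloor,\qquad\theta=\frac\pi N,\qquad p=\frac{0.3\,\theta^2}c,$$

$$X=\frac{\ell}{6000\,\theta^2},\qquad\kappa_0=\min\{\kappa,\gamma/\theta\},\qquad\delta=\min\{\beta,\ \kappa_0\theta X/32\}.$$

Increasing $H_0$ makes $\theta$ as small as needed. In particular, $\kappa_0\ge1$, $p<1/2$, and

$$100\le\theta^2H\le400,\qquad2pc=0.6\,\theta^2,\qquad p\le3.08\,\theta^2,\qquad pu\le7.5\,\theta^2.\tag{7}$$

For each $j\in\mathbb Z_{2N}$, the MDP has a ring state $j$ and a trap state $j^\circ$.

| State | Action | Next state | Mean reward | Sampling weight |
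|---|---|---|---|---|
| $j$ | $1$ | $j+1$ | $0$ | $1$ |
| $j$ | $a\ge2$ | $j+1$ w.p. $1-p$; $\ j+1+N$ w.p. $p$ | $-u$ | $1$ |
| $j^\circ$ | $1$ | $j+1$ | $0$ | $1$ |
| $j^\circ$ | $a\ge2$ | $j^\circ$ | $-\delta$ | $1/\kappa_0$ |

The distribution $d$ is proportional to the weights. Every reward equals its mean, except that

$$r(0,2,1)=-u+p,\qquad r(0,2,N+1)=-u+p-1.$$

This exception keeps the sampling noise from vanishing. All rewards lie in $[-\beta,0]$, so Assumption 2.1 holds in the original units. Action $1$ is the unique optimal action in every state, and $V^*=0$.

### B. Nonlinear System Representation of the Ring

On the ring, use the coordinates

$$x_j=Q(j,1),\qquad y_j=p(x_j-x_{j+N}),\qquad z_{j,a}=Q(j,a)-x_j+u+y_j\quad(a\ge2).$$

Let $(Sv)_j=v_{j+1}$. Since $z_{j,a}=Q(j,a)+u-(1-p)x_j-px_{j+N}$, system (4) gives

$$\dot x=\gamma SV-x,\qquad\dot z=-z,\qquad V_j=x_j+h\big(0,(-u-y_j+z_{j,a})_{a\ge2}\big).\tag{8}$$

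It follows that $\xi=(y,z)$ obeys an autonomous system with an equilibrium at $\xi=0$. When $z=0$, we have $V_j=x_j-g(u+y_j)$. Because $y_{j+N}=-y_j$, this gives

$$\dot y=\gamma SF(y)-y,\qquad F(v)=v+p\psi(v),\tag{9}$$

where $F$ acts entrywise.

For vectors on $\mathbb Z_{2N}$, write

$$\operatorname{av}(v)=\frac1{2N}\sum_jv_j,\qquad\langle v,v'\rangle=\frac1{2N}\sum_jv_jv_j',\qquad\hat v=\frac1{2N}\sum_jv_je^{-\mathrm ij\theta},$$

and $\|v\|^2=\langle v,v\rangle$. Let $|\xi|^2=\|y\|^2+|z|^2$, where $|z|$ is the Euclidean norm.

The vector $y$ has only odd Fourier modes. Let $y^\parallel$ be its component in the modes $\pm1$, and let $y^\perp=y-y^\parallel$. Then

$$\hat y=2p\hat x,\qquad\|y^\parallel\|=\sqrt2\,|\hat y|,\qquad\|y^\parallel\|_\infty\le\sqrt2\,\|y^\parallel\|.$$

Finally, define $W=\|y^\parallel\|^2-\|y^\perp\|^2$ and $\lambda=\gamma(1+2pc)e^{\mathrm i\theta}-1$. By (7),

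$$\operatorname{Re}\lambda\ge0.09\,\theta^2-O(\theta^4)\ge0.08\,\theta^2.$$

**Proposition 6.1.** Along (9),

$$\tfrac12\dot W\ge\theta^2\big(0.1\|y\|^2-3.7\,W\big),\tag{10}$$

$$\tfrac12\tfrac d{dt}\|y^\parallel\|^2\ge\theta^2\big(0.08\|y^\parallel\|^2-11\|y^\parallel\|\,\|y\|^2\big).\tag{11}$$

*Proof.* By Lemma 6.1 and (7), $F(v)/v\in[1-3.08\theta^2,\ 1+0.6\theta^2]$ for $v\ne0$. Hence

$$F(y)=(1-1.24\theta^2)y+\varrho,\qquad\|\varrho\|\le1.84\,\theta^2\|y\|.$$

The shift $S$ is an isometry that preserves each Fourier mode. Therefore

$$\langle y^\parallel,Sy\rangle=\cos\theta\,\|y^\parallel\|^2,\qquad\langle y^\perp,Sy\rangle\le\cos3\theta\,\|y^\perp\|^2.$$

Put $\gamma'=\gamma(1-1.24\theta^2)$. Since $\frac12\dot W=\langle y^\parallel-y^\perp,\dot y\rangle$ and $\|y^\parallel-y^\perp\|=\|y\|$, we get

$$\tfrac12\dot W\ge(\gamma'\cos\theta-1-1.84\theta^2)\|y^\parallel\|^2+(1-\gamma'\cos3\theta-1.84\theta^2)\|y^\perp\|^2.$$

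The first coefficient is at least $-(0.01+1.24+0.5+1.84)\theta^2\ge-3.6\theta^2$. The second is at least $3.9\theta^2-O(\theta^4)\ge3.8\theta^2$. This gives (10).

For (11), write

$$\langle y^\parallel,\dot y\rangle=\operatorname{Re}\lambda\,\|y^\parallel\|^2+\gamma p\,\langle y^\parallel,S(\psi(y)-2cy)\rangle.$$

The last term has absolute value at most $pu\|y^\parallel\|_\infty\|y\|^2\le11\theta^2\|y^\parallel\|\,\|y\|^2$. ∎

Inequality (10) holds globally. Together with $\operatorname{Re}\lambda>0$, it keeps the stochastic iterates away from the equilibrium.

**Proposition 6.2.** There is $r_0>0$, independent of $\alpha$, such that in the long run $|\xi(Q_i)|\ge r_0$ for all $i\in[k-\alpha^{-3/2},k]$.

The proof is in the Appendix. The radius $r_0$ may depend on the MDP, but the amplitude bound that follows from it is explicit.

**Proposition 6.3.** Consider an ancient solution with $|\xi|\ge r_0$ at all times. Then $Q\le0$ and $Q(j^\circ,1)=x_j$. Moreover, at all times,

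$$|\hat x|\ge X,\qquad\dot x=(S-I)x+f\quad\text{with }\|f\|_\infty\le\ell.$$

*Proof.* Both $z$ and $Q(j^\circ,1)-x_j$ solve $\dot v=-v$, so they vanish by (5). Thus (9) holds and $\|y\|\ge r_0$.

By (10) and (5), $W\ge r_0^2/37$. Hence $\|y\|^2\le2\|y^\parallel\|^2$, and $v=1/\|y^\parallel\|$ is bounded. Now (11) gives $\dot v+0.08\theta^2v\le22\theta^2$, so $v\le275$. By (7),

$$|\hat x|=\frac{\|y^\parallel\|}{2\sqrt2\,p}\ge\frac{u}{275\cdot2\sqrt2\cdot7.5\,\theta^2}\ge X.$$

Next we apply (5) three more times, taking suprema and infima over all entries and times.

- Since $R\le0$ and $h(Q)\le MQ$, we have $\sup Q\le\gamma\sup Q$. Hence $Q\le0$.
- Since $V_j\ge x_j-\ell$, we have $\inf x\ge\gamma(\inf x-\ell)$. Hence $x\ge-\ell H$.
- Lemma 6.1 gives $|F(v)|\le\max\{u,|v|\}$, so $\sup|y|\le\gamma\max\{u,\sup|y|\}$. Hence $|y_j|\le u$.

The last bound and (1) give $0\le g(u+y_j)\le\ell$. Therefore $f_j=-(1-\gamma)x_{j+1}-\gamma g(u+y_{j+1})$ lies in $[-\ell,\ell]$. ∎

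### C. Lower Comparison System of the Traps

The estimate for staying in a trap rises quickly when a crest passes and falls slowly afterwards. We measure its advantage over leaving by the linear function

$$\Gamma(Q)=\frac1{2N}\sum_j\{Q(j^\circ,2)-Q(j^\circ,1)\}.$$

**Proposition 6.4.** Every ancient solution with $|\xi|\ge r_0$ at all times satisfies $\Gamma(Q)>X/20$.

*Proof.* Let $q_j=Q(j^\circ,2)$. By (1) and $q_j\le0$,

$$\kappa_0\dot q_j\ge-\delta-\ell+\gamma\max\{x_j,q_j\}-q_j\ge-\delta-\ell+\gamma(x_j-q_j)^+.$$

Put $b=q-x$ and $\delta_1=(\delta+\ell)/(\kappa_0\theta)\le X/32+\ell/\theta$. Since $\gamma/\kappa_0\ge\theta$ and $(-b)^+=b^+-b$, we obtain

$$\dot b+\theta b\ge\theta b^+-\dot x-\theta\delta_1.$$

Let $(\mathcal Gv)(t)=\int_0^\infty e^{-\theta\tau}v(t-\tau)\,d\tau$. Then $\phi=-\mathcal G\dot x$ solves the linear comparison system $\dot\phi+\theta\phi=-\dot x$, and (5) gives

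$$b\ge\theta\mathcal Gb^++\phi-\delta_1.\tag{12}$$

We estimate the mean and the first mode of $\phi$. Since $\operatorname{av}(\dot x)=\operatorname{av}(f)$, we have $|\operatorname{av}(\phi)|\le\ell/\theta$.

Let $\Lambda=e^{\mathrm i\theta}-1$, so that $\theta/2\le|\Lambda|\le\theta$. Integration by parts gives $-\hat\phi=\hat x-\theta\mathcal G\hat x$, while Proposition 6.3 gives $-\hat\phi=\Lambda\mathcal G\hat x+\mathcal G\hat f$. Eliminating $\mathcal G\hat x$ yields

$$-(\Lambda+\theta)\hat\phi=\Lambda\hat x+\theta\mathcal G\hat f,\qquad\text{so}\qquad|\hat\phi|\ge\frac X4-\frac\ell{2\theta}.$$

Because $\operatorname{av}(|\phi|)\ge|\hat\phi|$, it follows that

$$\operatorname{av}(\phi^+)=\tfrac12\{\operatorname{av}(|\phi|)+\operatorname{av}(\phi)\}\ge X/8-\ell/\theta.$$

Dropping the nonnegative first term in (12) gives $b^+\ge\phi^+-\delta_1$. Hence $\operatorname{av}(b^+)\ge X/8-\ell/\theta-\delta_1$ at all times. Averaging (12) over $j$ and inserting this bound gives

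$$\Gamma(Q)=\operatorname{av}(b)\ge\frac X8-\frac{2\ell}\theta-2\delta_1\ge\frac X{16}-\frac{4\ell}\theta.$$

Since $\ell/\theta=6000\,\theta X$, this exceeds $X/20$ when $H_0$ is large. ∎

### D. Policy Error of Boltzmann Soft Q-learning

**Theorem 6.1.** There are universal constants $H_0,c_0>0$ with the following property. Let $H\ge H_0$, $A\ge2$, $\kappa\ge1$ and $\beta\ge\ln A+4$. The MDP above has at most $2\sqrt H$ states, and in the long run, in the original units,

$$L(\pi_k)\ge c_0\min\{H,\ \varepsilon H^2,\ \varepsilon\kappa H^{3/2}\}.$$

The same holds for the softmax policy $\pi(a|s)\propto e^{\beta Q_k(s,a)}$. Both statements remain true for the average $\bar Q_k=\frac1k\sum_{i<k}Q_i$ if $\alpha^{-3}$ is replaced by $\alpha^{-4}$ in Definition 2.3.

*Proof.* Apply Lemma 3.3 with $\mathcal C=\{|\xi|\ge r_0\}$ and $\mathcal O=\{\Gamma>X/20\}$. By Propositions 6.2 and 6.4, $\Gamma(Q_k)>X/20$ in the long run.

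For the average, convexity gives

$$\mathbb E\big(X/20-\Gamma(\bar Q_k)\big)^+\le\frac1k\sum_{i<k}\mathbb E\big(X/20-\Gamma(Q_i)\big)^+.$$

The terms are bounded, and those with $i\ge\alpha^{-3}$ tend to zero uniformly. For $k\ge\alpha^{-4}$, the others form a fraction $O(\alpha)$. Thus $\Gamma(\bar Q_k)>X/40$ with probability tending to one, uniformly.

It remains to consider any $Q$ with $\Gamma(Q)>X/40$. Some trap then has $Q(j^\circ,2)-Q(j^\circ,1)>X/40$. The greedy policy never leaves this trap. The softmax policy leaves it with probability at most $e^{-X/40}$ per step, which is at most $1/H$ by (7) when $H_0$ is large.

Either policy therefore stays with probability at least $\gamma$ per step. All rewards are nonpositive, so

$$V^*(j^\circ)-V^\pi(j^\circ)\ge\frac{\gamma\delta}{1-\gamma^2}\ge\frac{\delta H}3.$$

By (7), $\delta$ is at least a universal constant times $\min\{\beta,\ \ell H,\ \ell\kappa\sqrt H\}$. Divide by $\beta$. ∎

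The MDP does not depend on $\alpha$, $k$ or $Q_0$. Combining the bounds gives the final result.

**Theorem 6.2.** Let $\gamma\ge1/2$, $A\ge2$, $\kappa\ge1$ and $\beta\ge\ln A+4$. Up to universal constant factors,

$$\mathcal V_{\rm LSE}\asymp\mathcal V_{\rm Boltz}\asymp\mathcal P_{\rm LSE}\asymp\varepsilon H,\qquad\mathcal P_{\rm Boltz}\asymp\min\{H,\ \varepsilon H^2,\ \varepsilon\kappa H^{3/2}\}.$$

*Proof.* The upper bounds follow from Theorems 4.1 and 5.1 and from $L(\pi)\le2H$. Proposition 4.1 gives the first three lower bounds. It also gives the fourth when $H<H_0$, because then $\gamma\varepsilon H/4\ge\varepsilon H^2/(8H_0)$. Theorem 6.1 covers $H\ge H_0$. ∎

To guarantee the same small policy floor, the Boltzmann operator therefore needs a larger $\beta$ than the LSE operator, by a factor of order $\min\{H,\kappa\sqrt H\}$.

## VII. CONCLUSION

The error floors in [1] can be reduced to order $\varepsilon H$ for both operators, and no further. For the learned policy, the Boltzmann operator loses an additional factor of order $\min\{H,\kappa\sqrt H\}$, until the error reaches the trivial order $H$. This loss is caused by sustained oscillation and is absent at every fixed point.

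Our constants are far from optimized, and the lower bound does not quantify how small $\alpha$ must be. We do not claim that $\Delta_k$ is sharp. The example uses the freedom to choose $d$, which is not the stationary distribution of a behavior policy. Single-trajectory sampling, and MDPs with far fewer than $\sqrt H$ states, remain open.

## APPENDIX

### A. Proof of Lemma 3.1

As in [18], filter the noise by $Z_{k+1}=(I-\alpha D)Z_k+\alpha w_k$ with $Z_0=0$. Let $n=2|\mathcal S|A$. We first show that

$$\mathbb E\|Z_k\|_\infty\le4B\sqrt{\alpha\ln n}.\tag{13}$$

Each entry of $Q_k-Z_k$ is a convex combination of entries of $Q_0$ and of the vectors $R+\gamma Ph(Q_j)$. Hence $\|Z_k\|_\infty\le2B$, which proves (13) when $\alpha\ln n>1/4$.

Otherwise, note that $|w_k(i)|\le4B$ and that its conditional variance is at most $4B^2d_i$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain, for $|\mu|\le1/(4\alpha B)$,

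$$\mathbb Ee^{\mu Z_k(i)}\le\exp\Big(4\mu^2\alpha^2B^2d_i\sum_{j\ge0}(1-\alpha d_i)^{2j}\Big)\le e^{4\mu^2\alpha B^2}.$$

Thus $\mathbb E\|Z_k\|_\infty\le(\ln n)/\mu+4\mu\alpha B^2$ for admissible $\mu>0$. The choice $\mu=\sqrt{(\ln n)/\alpha}/(2B)$ is admissible and gives (13).

Now let $E_k=Q_k-Z_k-Y_k$. By (2) and (3),

$$E_{k+1}=(I-\alpha D)E_k+\alpha\gamma DP(M'Q_k-M'Y_k).$$

Consequently, $\|E_{k+1}\|_\infty\le\rho\|E_k\|_\infty+\alpha\gamma d_{\max}\|Z_k\|_\infty$. Summing gives

$$\mathbb E\|Q_k-Y_k\|_\infty\le2B\rho^k+(1+\gamma\kappa H)\sup_j\mathbb E\|Z_j\|_\infty.$$

Since $1+\gamma\kappa H\le\kappa H$, the claim follows. ∎

### B. Proof of Lemma 3.2

Let $b_3=\|Q-Y\|_\infty$, and let $\Pi^\pi$ be the matrix that evaluates a Q-function at $\pi$. Then $TQ=R+\gamma P\Pi^\pi Q$, so

$$Q-Q^\pi=(I-\gamma P\Pi^\pi)^{-1}(Q-TQ)\le H\{b_2+(1+\gamma)b_3\}.$$

Also, $V^*\le\Pi^\pi Q+b_1+b_3$ and $V^\pi=\Pi^\pi Q^\pi$. Combine these and use $1+H(1+\gamma)=2H$. ∎

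### C. Proof of Lemma 3.3

Suppose the conclusion fails. Then there are $\alpha_n\to0$, $k_n\ge\alpha_n^{-3}$ and initial points for which $\Pr(Q_{k_n}\notin\mathcal O)$ is bounded away from zero.

By Doob's inequality, the largest partial sum of $\alpha_nw_i$ over the window $[k_n-\alpha_n^{-3/2},k_n]$ is $O(\alpha_n^{1/4})$ in $L^2$. For large $n$, we can therefore choose a sample path with three properties: these sums have norm at most $\alpha_n^{1/8}$, the path stays in $\mathcal C$ during the window, and it ends outside $\mathcal O$.

Place $Q_i$ at time $(i-k_n)\alpha_nd_{\max}$ and interpolate linearly. The resulting functions are uniformly bounded and uniformly Lipschitz, and their domains exhaust $(-\infty,0]$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly.

Summing (2) shows that the limit satisfies the integral form of (4). It is thus an ancient solution in $\mathcal C$ with $Q(0)\notin\mathcal O$, which is a contradiction. ∎

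### D. Proof of Lemma 6.1

Let $\varphi(v)=m/(m+e^v)$, so that $g(v)=v\varphi(v)$ and $1-2\varphi(v)=\tanh\frac{v-\ln m}2$. Differentiation gives

$$-g'=\varphi\{v(1-\varphi)-1\},\qquad g''=\varphi(1-\varphi)\{v(1-2\varphi)-2\}.$$

The function $v(1-2\varphi)$ is nonpositive on $[0,\ln m]$ and increasing afterwards, so $u$ is well defined. Its value is $\ell/(2m+1)<2$ at $v=\ell$, at most $2.39\tanh1.195<2$ at $v=2.39$, and at least $3\tanh1.5>2$ at $v=\ell+3$. This locates $u$.

Since $\varphi(u)=\frac12-\frac1u$, we get $-g'(u)=(u-2)/4=c$. Both lower bounds on $c$ follow from $u>2.39$.

The function $-g'$ is negative on $(-\infty,0]$, increasing on $[0,u]$, and decreasing on $[u,\infty)$. Hence $-g'\le c$, which gives $\psi(v)\le2cv$ for $v\ge0$. Also, $\psi(v)\le g(u-v)\le(u-v)^+$.

For the lower bound, note that $v(1-\varphi(v))=v-g(v)$ is nonpositive for $v\le0$ and increasing for $v\ge0$. Thus $g(u-v)\ge g(u)-v$ for $v\ge0$. The same monotonicity and $c>0$ give $g'<0$ on $[u,\infty)$, so $g(u+v)\le g(u)$. Hence $\psi(v)\ge-v$.

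Finally, $\varphi(1-\varphi)\le\min\{1/4,\ e^{-|v-\ln m|}\}$ and $|v|\le u+|v-\ln m|$. Therefore $|g''|\le(u+2)/4+1/e\le u$. Taylor's theorem gives $|\psi(v)-2cv|\le uv^2$. ∎

### E. Proof of Proposition 6.2

We work on the compact box that contains all iterates. Constants may depend on the MDP, $d$ and $\beta$, but not on $\alpha$, $k$ or $Q_0$. A dot denotes the derivative along (8), and $\mathbb E_k$ denotes expectation given the past up to $Q_k$.

*Step 1: An unstable coordinate.* Let $z'_j=\frac1m\sum_{a\ge2}z_{j,a}$. By symmetry and $g'(u)=-c$,

$$V_j=x_j-g(u)+c(y_j-z_j')+O(|\xi|^2).$$

Hence $\frac d{dt}\hat y=\lambda\hat y-2\gamma pc\,e^{\mathrm i\theta}\widehat{z'}+O(|\xi|^2)$. Since $\dot z=-z$, the coordinate

$$\zeta=\hat y-\frac{2pc}{1+2pc}\,\widehat{z'}\qquad\text{satisfies}\qquad\dot\zeta=\lambda\zeta+O(|\xi|^2).\tag{14}$$

The pairs $(0,2)$ and $(N,2)$ both have the successors $1$ and $N+1$. The difference between the two possible targets is $1+\gamma(V_1-V_{N+1})$ for the first pair and $\gamma(V_1-V_{N+1})$ for the second. One of these differences has absolute value at least $1/2$.

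Thus, for every $Q_k$, one of these four transitions changes its entry by at least $\alpha/4$. Each has a fixed positive probability, and both entries have nonzero coefficients in $\zeta$. Hence there is $c_1>0$ with

$$\mathbb E_k|\zeta_{k+1}-\zeta_k|^2\ge c_1\alpha^2.\tag{15}$$

*Step 2: A function that increases along the mean system.* For general $z$, equation (9) holds up to an error $O(|z|)$. By (10) and Young's inequality,

$$\dot W\ge0.1\theta^2\|y\|^2-7.4\theta^2W-C|z|^2.$$

Let $\tilde W=W-K|z|^2$ and $\nu=\theta^2/30$. Since $\dot z=-z$, $\ 7.4\theta^2\le1$ and $W\le2|\hat y|^2$, a sufficiently large $K$ gives

$$\dot{\tilde W}\ge3\nu|\xi|^2-\tilde W^+,\qquad\tilde W\le4|\zeta|^2.$$

For $\mu,\varsigma>0$, define

$$U=\tilde W+\mu\Phi(\zeta),\qquad\Phi(\zeta)=\sqrt{|\zeta|^2+\varsigma^2}-\varsigma.$$

We have $|\nabla\Phi|\le1$. By (14), we can therefore fix $\mu$, independently of $\varsigma$, so that

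$$\dot U\ge2\nu|\xi|^2-\tilde W^++\frac{\mu\operatorname{Re}\lambda\;|\zeta|^2}{\sqrt{|\zeta|^2+\varsigma^2}}.$$

Let $r_1=\mu\operatorname{Re}\lambda/6$ and require $\varsigma\le r_1$. Choose $U_*>0$ so that $|\zeta|>r_1$ implies $\nu|\xi|^2\ge U_*$.

If $|\zeta|\le r_1$, the last term above is at least $4|\zeta|^2\ge\tilde W^+$. If $|\zeta|>r_1$ and $U\le U_*$, then $\tilde W^+\le U_*\le\nu|\xi|^2$. Thus

$$\dot U\ge\nu|\xi|^2\qquad\text{whenever }U\le U_*.\tag{16}$$

*Step 3: Drift of the iterates.* Write $U_k=U(\xi(Q_k))$ and expand $U_{k+1}-U_k$ to first order. The linear term has conditional mean $\alpha d_{\max}\dot U$. The remainder from $\tilde W$ is at least $-C_1\alpha^2$, with $C_1$ independent of $\varsigma$. The remainder from $\mu\Phi$ is nonnegative by convexity.

On $\{|\zeta|\le\varsigma\}$, the Hessian of $\Phi$ is at least $I/(3\varsigma)$. If $|\zeta_k|\le\varsigma/2$ and $\alpha$ is small, (15) shows that the remainder from $\mu\Phi$ has conditional mean at least $\mu c_1\alpha^2/(6\varsigma)$. Fix $\varsigma$ so small that this is at least $(C_1+1)\alpha^2$.

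If instead $|\zeta_k|>\varsigma/2$ and $U_k\le U_*$, then (16) makes the mean of the linear term at least a positive constant times $\alpha$. In both cases, for small $\alpha$,

$$\mathbb E_k[U_{k+1}-U_k]\ge\alpha^2\qquad\text{whenever }U_k\le U_*.$$

Since $U$ is bounded, optional stopping shows that the expected time to exceed $U_*$ is $O(\alpha^{-2})$, from any state.

*Step 4: Returns are unlikely.* The function $U$ is continuous and vanishes at $\xi=0$. Choose $r_0>0$ so that $U\ge U_*/2$ implies $|\xi|\ge r_0$.

All increments of $U_k$ are bounded by $C_2\alpha$. In the strip $U_*/2\le U\le U_*$, (16) shows that their conditional mean is at least $c_2\alpha$ for small $\alpha$, where $c_2>0$. By $e^v\le1+v+v^2$, there is a constant $c_3>0$ such that $\exp(-c_3U_k/\alpha)$ is a supermartingale until it leaves the strip. Starting within $C_2\alpha$ of the top, the probability of leaving through the bottom is therefore at most

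$$\exp\{-c_3(U_*/2-C_2\alpha)/\alpha\}.\tag{17}$$

Now fix $k\ge\alpha^{-3}$ and consider the last $\lfloor\alpha^{-3}\rfloor$ steps before $k$. By Step 3 and Markov's inequality, $U$ exceeds $U_*$ in the first half of this window with probability $1-O(\alpha)$.

A later fall below $U_*/2$ requires a crossing of the strip that starts within $C_2\alpha$ of the top. There are at most $\alpha^{-3}$ possible starting times, so (17) and a union bound show that this has probability $o(1)$.

Hence, with probability tending to one, $|\xi(Q_i)|\ge r_0$ throughout the second half of the window, which contains $[k-\alpha^{-3/2},k]$ for small $\alpha$. All estimates are uniform in $k$ and $Q_0$. ∎
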